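# An interior point method with polylogarithmic dependence on the accuracy for nonconvex second order cone programs with a positive second eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize $q(x)+h(Bx)$ over a bounded, strictly feasible linear section of a product of $s$ second order cones, where $q$ is convex quadratic and $h$ is smooth. The second smallest eigenvalue of $\nabla^2h$ is assumed to exceed some $\alpha>0$. The smallest one need only exceed $-\theta\alpha$, and its eigenvector may turn from point to point. We give an interior point method that reaches KKT residual $\varepsilon$ in $O(\sqrt s\,L(\chi^{3+\theta}+L))$ Newton steps. Here $\chi$ is a condition number of $h$, and $L$ is logarithmic in $1/\varepsilon$ and in the magnitude of the data. The bound contains no dimension, is polynomial for each fixed $\theta$, and needs no regularity of the KKT points. It rests on a dimension-free estimate for the length of paths in sublevel sets. In contrast, a known hardness result implies that the problem is CLS-hard for every fixed rational polynomial $h$ whose Hessian has two negative eigenvalues somewhere.

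**Key words.** nonconvex optimization, second order cone, interior point method, iteration complexity, Morse theory, Polyak–Łojasiewicz inequality

**AMS subject classifications.** 90C26, 90C30, 90C51, 90C60

## 1 Introduction

This paper studies the cost of computing a Karush-Kuhn-Tucker (KKT) point of the problem

$$
\begin{array}{ll}\text{minimize}& f(x)=q(x)+h(Bx),\quad x\in\mathbf R^n,\\ \text{subject to}& Ax=b,\quad x\in\mathcal K .\end{array}\tag{1}
$$

Here $\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^s$, with $\mathcal K^i=\{(x_0^i,\bar x^i)\in\mathbf R^{n_i}\mid x^i_0\ge\|\bar x^i\|\}$. The function $q$ is convex quadratic, and $B\in\mathbf R^{k\times n}$. The choice $q=0$, $B=I$ gives a general nonlinear objective. Other choices let the problem contain variables that do not enter $h$.

For linear objectives, interior point methods need $O(\sqrt s\log(1/\varepsilon))$ Newton steps [11]. Yamashita and Yabe [14] extended primal-dual methods to nonconvex problems over second order cones. They proved global convergence and left the rate for later work. We ask how much nonconvexity is compatible with a global bound that is polynomial in $\log(1/\varepsilon)$.

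The general bounds are powers of $1/\varepsilon$. Ye [15] obtained essentially $1/\varepsilon$ for quadratic programs. He and Lu [8] and Dvurechensky and Staudigl [4] obtained $\varepsilon^{-3/2}$ for nonconvex conic problems, and this exponent is optimal for general objectives with Lipschitz Hessian [2]. Logarithmic bounds are known under strict saddle conditions [6], which require quantitative nondegeneracy of the stationary points. Fearnley, Goldberg, Hollender and Savani [5] showed that finding a KKT point of a quadratic program is complete for the class CLS, so a polynomial algorithm is not expected. By [3], two negative eigenvalues suffice for this.

The case of one negative eigenvalue remains. Global minimization is already NP-hard there [12]. If the nonconvexity is carried by one known scalar function, the problem reduces to a one-parameter family of convex problems, and one can search in that parameter. This idea is classical in low rank optimization [9] and also solves games of rank one [1]. A pointwise condition on the Hessian, however, supplies no such global parameter. It only says that the nearly stationary points lie close to curves, and a curve of bounded curvature in a ball can be exponentially long in the dimension.

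We show that a pointwise condition is nevertheless enough. Let $\lambda_1\le\lambda_2\le\cdots$ denote eigenvalues. Suppose that the feasible set is bounded and has a known interior point. On its image under $B$, of diameter at most $R$, let $\nabla^2h$ be $\rho$-Lipschitz and satisfy

$$
\lambda_1(\nabla^2h)>-\beta,\qquad \lambda_2(\nabla^2h)>\alpha, \tag{2}
$$

where $\alpha,\beta>0$. Put

$$
\theta=\beta/\alpha,\qquad \chi=10^5(1+\theta)\max\{1,\rho R/\alpha\}.
$$

Our method solves $O(\chi^{3+\theta}+L)$ convex subproblems, with $O(\sqrt s\,L(\chi^{3+\theta}+L))$ Newton steps in all. The quantity $L$, defined in Section 2, is logarithmic in $1/\varepsilon$ and in the data. The KKT points may be degenerate and nonisolated. We know of no earlier bound polynomial in $\log(1/\varepsilon)$ under (2) alone.

Condition (2) holds for a strongly convex function plus any one of the following: a quasiconvex function, a product of two nonnegative convex functions, or a harmonic function of two variables. It also holds for
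$$\tfrac\gamma2\|t\|^2+\sum_i\phi_i(a_i^Tt)\qquad\text{if}\qquad\sum_i\|a_i\|^2\sup(-\phi_i'')_+<2\gamma,$$
however many nonconvex terms there are.

The main step is geometric. Let $\Phi$ be the sum of $h$ and a closed convex function with compact domain. We prove that two points at distance $d$ that can be joined in $\{\Phi\le\gamma\}$ can be joined in $\{\Phi\le\gamma+\delta\}$ by a path of length at most $d\max\{1,\beta d^2/(8\delta)\}^{\theta/2}$. The proof constructs a majorant of a smoothed $\Phi$ that satisfies the Polyak–Łojasiewicz inequality. It uses the Morse theory of partially convex domains, as in Gromov [7], and an extremal argument in the spirit of Perron's method. The stopping test of the algorithm follows the trapping idea of Vavasis [13].

Section 2 lists the assumptions and two tools. Section 3 proves the path length estimate. Section 4 describes the algorithm, called SOCPVS, and bounds its cost. Section 5 treats two negative eigenvalues, and Section 6 discusses the limits of the results.

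## 2 Optimality conditions and assumptions

We write $x\succeq0$ for $x\in\mathcal K$. The Jordan product $x\circ z$ has blocks $((x^i)^Tz^i,\ x_0^i\bar z^i+z_0^i\bar x^i)$, and its identity $e$ has blocks $(1,0)$. For $w=(x,y,z)$, the KKT conditions of (1) are

$$
r_0(w)\equiv\begin{pmatrix}\nabla f(x)-A^Ty-z\\ Ax-b\\ x\circ z\end{pmatrix}=0,\qquad x\succeq0,\quad z\succeq0 .
$$

Let $X$ be the feasible set, and let $D=BX$. For $0<\varepsilon\le1$, we call $w$ an *$\varepsilon$-KKT point* if $x\in X$, $z\succeq 0$ and $\|r_0(w)\|\le\varepsilon$. This is the termination test of [14], with exact feasibility added.

**Assumptions**

**(A1)** The function $q$ is convex quadratic, the set $X$ is bounded, and a point $x^\circ\in X\cap\operatorname{int}\mathcal K$ is known.

**(A2)** The function $h$ is $C^3$ near $D$. Numbers $\alpha,\beta,R>0$ and $\rho\ge0$ are known such that (2) holds on $D$, $\nabla^2h$ is $\rho$-Lipschitz on $D$ in the spectral norm, and $\operatorname{diam}D\le R$. If $k=1$, we set $\lambda_2=\infty$. □

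Put $\Lambda=\alpha+\beta$. Let $\Gamma\ge2$ be a given bound on $\|x\|$, $\|\nabla f(x)\|$ and $\|\nabla^2f(x)\|$ over $X$, so large that $x^\circ\succeq e/\Gamma$ and $1/\Gamma\le\Lambda R^2\le\Gamma$. We define

$$L=\log(s\Gamma\chi/\varepsilon).$$

Newton steps are counted in exact arithmetic. The constants in our $O(\cdot)$ bounds are absolute.

The first tool reduces our task to making $\operatorname{gap}(x)=\max_{x'\in X}\nabla f(x)^T(x-x')$ small.

**Lemma 1** *If $x\in X$ and $\operatorname{gap}(x)\le1$, then there are $y$ and $z\succeq0$ with $e^Tz\le3\Gamma^3$ and $\|r_0(x,y,z)\|^2\le12\Gamma^4\operatorname{gap}(x)$.*

*Proof.* By (A1) and conic duality, there are $y$ and $z\succeq0$ with $\nabla f(x)=A^Ty+z$ and $x^Tz=\operatorname{gap}(x)$. Then
$$e^Tz/\Gamma\le z^Tx^\circ=x^Tz+\nabla f(x)^T(x^\circ-x)\le3\Gamma^2 .$$
Since $x^i,z^i\in\mathcal K^i$, both $((x^i)^Tz^i)^2$ and $\|x_0^i\bar z^i+z_0^i\bar x^i\|^2$ are at most $2x_0^iz_0^i(x^i)^Tz^i$. Summing over $i$ and using $x_0^iz_0^i\le3\Gamma^4$ gives the claim. □

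The second tool is the barrier method of Nesterov and Nemirovskii [11, Section 3.2], which we use in the following form.

**(NN)** Let $Y$ be a compact convex set with a $\vartheta$-self-concordant barrier, whose local norm is $\|\cdot\|_x$. Let $F$ be convex and $C^3$, with $\max_YF-\min_YF\le V$ and
$$|\nabla^3F(x)[u,u,u]|\le c\,\nabla^2F(x)[u,u]\,\|u\|_x .$$
Suppose that, within its affine hull, $Y$ lies between the balls of radii $r_1$ and $r_2$ about a known point. Then a point of $Y$ with objective error at most $\varepsilon'$ is found in
$$O\big((1+c)^2\sqrt\vartheta\,\log[2\vartheta(1+c)(r_2/r_1)(1+V/\varepsilon')]\big)$$
Newton steps.

## 3 Paths in sublevel sets

In this section, $D\subset\mathbf R^k$ is any nonempty compact convex set. The function $W$ is convex, lower semicontinuous and finite exactly on $D$, and $h$ is $C^2$ near $D$. We put $\Phi=W+h$ on $D$ and $\Phi=\infty$ elsewhere. We write $\{\Phi\le\gamma\}$ for a sublevel set.

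### 3.1 Closed curves

We begin by removing the nonsmoothness of $W$.

**Lemma 2** *Let (2) hold on $D$ with $\alpha\ge0$. Then there are a bounded open convex set $O\supset D$, numbers $\alpha_1>\alpha$ and $\beta_1<\beta$, and functions $u_i\in C^\infty(O)$, uniformly bounded below, with the following properties.*

(i) *$u_i$ tends to $\infty$ at $\partial O$, $\lambda_1(\nabla^2u_i)\ge-\beta_1$ and $\lambda_2(\nabla^2u_i)\ge\alpha_1$.*

(ii) *$u_i\le\Phi$ on $D$.*

(iii) *$\liminf u_i(t_i)\ge\Phi(t)$ whenever $t_i\in O$ and $t_i\to t$.*

*Proof.* Condition (2) holds with a margin on a compact neighborhood of $D$. Mollify a large mult, of $\operatorname{dist}(\cdot,D)$ to get a smooth convex $\psi$ such that $\psi<1/2$ on $D$ and the closure of $O=\{\psi<1\}$ lies in the interior of that neighborhood. Composing $\psi$ with a suitable convex nondecreasing function gives a smooth convex $\psi_0\ge0$ on $O$ that vanishes on $D$ and tends to $\infty$ at $\partial O$.

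The functions $W^i(t)=\min_{t'}\{W(t')+i\|t-t'\|^2\}$ are continuous and convex, and they increase to $W$. By mollifying and subtracting small constants, we get smooth $W_i$ and $h_i$ on $O$ with
$$W^i-1/i\le W_i\le W^i,\qquad h-1/i\le h_i\le h.$$
Here $W_i$ is convex, and $h_i$ can be taken to satisfy (2) with half of the margin. Then $u_i=W_i+h_i+\psi_0$ satisfies (i) and (ii). For $i\ge l$ we have $u_i\ge W^l+h-2/i$, which gives the lower bound and (iii). □

For a unit vector $v$ and $r>0$, we call
$$G=\{t\mid v^T(t-p)=0,\ \|t-p\|\le r\}$$
a *disc*. Its points with $\|t-p\|=r$ form its *rim*. A curve *crosses $G$ once* if it meets $G$ at exactly one parameter value, and $v^T(t-p)$ changes sign there.

**Lemma 3** *Suppose that $\lambda_2(\nabla^2h)>0$ on $D$, and that $\Phi>\gamma$ on the rim of a disc $G$. Then no closed curve in $\{\Phi\le\gamma\}$ crosses $G$ once.*

*Proof.* Suppose that such a curve exists. By lower semicontinuity, $\Phi\ge\gamma+4\eta$ on the rim for some $\eta>0$. Apply Lemma 2 with $\alpha=0$ and a large $\beta$. For large $i$, we have $u_i\le\gamma$ on the curve and $u_i>\gamma+3\eta$ on the part of the rim in $O$.

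By Sard's theorem, adding to $u_i$ a linear function of absolute value less than $\eta$ on $O$ gives a Morse function $u$. Choose a regular value $\gamma'\in(\gamma+\eta,\gamma+2\eta)$. The compact set $S=\{u\le\gamma'\}$ contains the curve and misses the rim.

Every critical point of $u$ has index at most one. Hence, up to homotopy, $O$ arises from $S$ by attaching cells of dimension at most one [10, Section 3]. Thus $H_2(O,S)=0$. Since $H_1(O)=0$, the exact sequence of the pair gives $H_1(S)=0$.

Consider the map
$$t\mapsto\big(\|t-p\|^2-r^2,\ v^T(t-p)\big)\in\mathbf R^2 .$$
It vanishes only on the rim, so it maps $S$ into $\mathbf R^2\setminus\{0\}$. The image of the curve meets the negative horizontal axis exactly once and passes through it. Its winding number is therefore $\pm1$, which contradicts $H_1(S)=0$. □

### 3.2 A majorant with the Polyak–Łojasiewicz property

We would like to push a straight segment down to a low level by a gradient flow. The flow can be delayed near almost stationary points at higher levels. We remove these points by raising the function as far as possible.

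Fix $\alpha,\beta>0$ and $0<\nu<1/\alpha$, and put
$$\alpha_0=\frac{\alpha}{1-\nu\alpha},\qquad\beta_0=\frac\beta{1+\nu\beta}.$$
Let $O$ be bounded, open and convex, and let $\sigma$ be a path in $O$. Let $u_*\in C^\infty(O)$ tend to $\infty$ at $\partial O$. Denote by $\mathcal U$ the set of $u\in C^\infty(O)$ with

$$
u\ge u_*,\qquad u\le0\ \text{ on }\sigma,\qquad\lambda_1(\nabla^2u)\ge-\beta_0,\qquad\lambda_2(\nabla^2u)\ge\alpha_0 .
$$

We assume that $u_*\in\mathcal U$. For $u\in\mathcal U$, the Moreau envelope is
$$\hat u(y)=\min_{t\in O}\Big\{u(t)+\frac{\|t-y\|^2}{2\nu}\Big\},\qquad y\in\mathbf R^k .$$
The expression in braces is strongly convex in $t$, because $\nu\beta_0<1$. Thus $\hat u$ is smooth. Its Hessian is $H(I+\nu H)^{-1}$, where $H=\nabla^2u$ at the minimizer. Consequently

$$
-\beta I\preceq\nabla^2\hat u\preceq I/\nu,\qquad\lambda_2(\nabla^2\hat u)\ge\alpha,\qquad\hat u\le0\ \text{ on }\sigma .\tag{3}
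$$

The next lemma fills in a region that is cut off from $\sigma$.

**Lemma 4** *Let $u\in\mathcal U$, and let $Q(y)=m+\frac\alpha2\|y-c\|^2$ with $m>0$. Let $E$ be a component of $\{\hat u<Q\}$ that does not meet $\sigma$. Then for every $\eta>0$ there is $u'\in\mathcal U$ with $u'\ge u$ and $\hat u'\ge Q-\eta$ on $E$.*

*Proof.* Put $Q_0(t)=m+\frac{\alpha_0}2\|t-c\|^2$. For $t\in O$, the function
$$F_t(y)=u(t)+\frac{\|t-y\|^2}{2\nu}-Q(y)$$
is a strictly convex quadratic, and $F_t\ge\hat u-Q$. Its minimum is $u(t)-Q_0(t)$, attained at $\pi(t)=c+(t-c)/(1-\nu\alpha)$. So $\{F_t<0\}$ is empty unless $u(t)<Q_0(t)$. In that case it is a ball about $\pi(t)$ contained in $\{\hat u<Q\}$.

Define
$$E_0=\{t\in O\mid u(t)<Q_0(t),\ \pi(t)\in E\}.$$
This set is open, and it is relatively closed in $\{u<Q_0\}$. Hence $u=Q_0$ on its boundary in $O$. If $t\in\sigma$, then $F_t(t)<0$, so $t$ and $\pi(t)$ lie in the same component of $\{\hat u<Q\}$. Therefore $E_0$ misses $\sigma$.

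Let $\omega$ be a mollification of $\max\{0,\cdot\}$ by an even kernel supported in $[-\eta/2,\eta/2]$. Then $\omega\ge\max\{0,\cdot\}$, $0\le\omega'\le1$ and $\omega''\ge0$. Set
$$u'=u+\omega(Q_0-\eta-u)\ \text{ on }E_0,\qquad u'=u\ \text{ elsewhere}.$$
The added term vanishes near the boundary of $E_0$, so $u'$ is smooth. On $E_0$ we have
$$\nabla^2u'\succeq(1-\omega')\nabla^2u+\omega'\alpha_0I.$$
Thus $u'\in\mathcal U$.

Let $y\in E$. If $t\in E_0$, then
$$u'(t)+\frac{\|t-y\|^2}{2\nu}\ge Q_0(t)-\eta+\frac{\|t-y\|^2}{2\nu}\ge Q(y)-\eta .$$
If $t\notin E_0$, then $\{F_t<0\}$ misses $E$, so the left side is at least $Q(y)$. Minimizing over $t$ finishes the proof. □

**Lemma 5** *There is a coercive function $U\ge\hat u_*$ on $\mathbf R^k$ with Lipschitz gradient such that $U\le0$ on $\sigma$, $U+\frac\beta2\|\cdot\|^2$ is convex, and*
$$\|\nabla U\|^2\ge2\alpha U\quad\text{on }\mathbf R^k .\tag{4}$$

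*Proof.* (i) *Construction.* Fix $t_0\in\sigma$. Every $u\in\mathcal U$ satisfies
$$\min u_*+\frac{\operatorname{dist}(y,O)^2}{2\nu}\le\hat u(y)\le\frac{\|y-t_0\|^2}{2\nu}.\tag{5}$$
Hence $J(u)=\int\hat u(y)\exp(-\|y\|^2)\,dy$ is bounded on $\mathcal U$. Take $u_j\in\mathcal U$ with $J(u_j)\to\sup_{\mathcal U}J$.

By (3) and (5), the envelopes of all members of $\mathcal U$ have locally uniformly bounded gradients. Passing to a subsequence, we may assume that $\hat u_j$ converges locally uniformly to a function $U$. All claims except (4) follow from (3) and (5).

Put
$$\varphi=U-\frac{\|\nabla U\|^2}{2\alpha},\qquad N=\{\varphi>0\}.$$
We must show that the open set $N$ is empty.

(ii) *$U$ is locally $\alpha$-strongly convex on $N$.* Since $\nabla U$ is Lipschitz, it suffices to show that $\nabla^2U(p)\succeq\alpha I$ at each $p\in N$ where $U$ is twice differentiable. Let
$$Q(y)=U(p)+\nabla U(p)^T(y-p)+\tfrac\alpha2\|y-p\|^2,\qquad\Psi=U-Q .$$
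The minimum of $Q$ is $m=\varphi(p)>0$.

First, $\lambda_2(\nabla^2\Psi(p))\ge0$. Otherwise, for small $\zeta>0$, the restriction of $\Psi+\zeta\|y-p\|^2$ to some two-dimensional plane has a strict local maximum at $p$. For large $j$, the function
$$\Psi_j=\hat u_j-Q+\zeta\|y-p\|^2$$
then has a local maximum on that plane. This is impossible, because $\lambda_2(\nabla^2\Psi_j)\ge2\zeta$ by (3).

Now suppose that $\nabla^2\Psi(p)$ has a negative eigenvalue, with unit eigenvector $v$. Choose $\kappa,r>0$ such that $\Psi(p+\tau v)\le-\kappa\tau^2$ for $|\tau|\le r$. By (5) and $1/\nu>\alpha$, the set $\{\hat u_*<Q\}$ lies in a ball of some radius $T$ about $p$. Put
$$y_\pm=p\pm rv,\qquad\eta=\min\{\kappa r^2/4,\ m/2\},\qquad\zeta=\min\{\kappa,\ \eta/T^2\},$$
and define $\Psi_j$ with this $\zeta$. The matrix $\nabla^2\Psi(p)$ is positive semidefinite on $v^\perp$. Hence there is a disc $G$ with center $p$, normal $v$ and radius $r'\le T$ on which
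$$\Psi\ge-\tfrac\zeta2\|y-p\|^2\ge-\eta/2 .$$

For large $j$, the points $y_\pm$ belong to $S_j=\{\hat u_j<Q-\eta\}$, and $S_j$ misses $G$. We claim that they lie in different components of $S_j$. If not, join them by a path in $S_j$, and close it up with the segment $[y_-,y_+]$. The resulting closed curve crosses $G$ once. As $j\to\infty$, we have

- $\Psi_j\le0$ on the path,
- $\Psi_j\le o(1)$ on the segment,
- $\Psi_j\ge\zeta r'^2/2-o(1)$ on the rim of $G$.

This contradicts Lemma 3, applied to $h=\Psi_j$ with $W$ the indicator function of the closed ball of radius $T$ about $p$.

The connected set $\sigma$ lies in $S_j$. So for one point $y\in\{y_-,y_+\}$, the component of $y$ misses $\sigma$. Lemma 4, applied with $Q-\eta$, gives $u_j'\in\mathcal U$ with $u_j'\ge u_j$ and
$$\hat u_j'(y)\ge Q(y)-2\eta\ge\hat u_j(y)+\eta$$
for large $j$. By the uniform gradient bounds, $J(u_j')-J(u_j)$ is at least a positive constant independent of $j$. This contradicts the choice of $\{u_j\}$ and proves (ii).

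(iii) *$U$ has no stationary point with $U>0$.* Consider the flow $\dot y=-\nabla U(y)$. Its trajectories are bounded, and their limit points are stationary. A stationary point $p$ with $U(p)>0$ lies in $N$. By (ii) it attracts a neighborhood, so its basin is open.

Let $y$ be in the closure of this basin. By continuity of the flow, $U\ge U(p)$ along the trajectory of $y$. So this trajectory has a stationary limit point $p'$ with $U(p')>0$, and $y$ lies in the open basin of $p'$. The two basins meet, whence $p'=p$. Thus the basin of $p$ is both open and closed, and it equals $\mathbf R^k$. This contradicts $U(t_0)\le0$.

(iv) *$N$ is empty.* Along a trajectory, $\frac d{d\tau}U=-\|\nabla U\|^2$. While the trajectory is in $N$, (ii) gives
$$\frac d{d\tau}\|\nabla U\|^2\le-2\alpha\|\nabla U\|^2$$
almost everywhere. Hence $\varphi$ does not decrease. A trajectory that starts at $p\in N$ therefore stays in $N$ and satisfies $U\ge\varphi\ge\varphi(p)>0$. Its limit points contradict (iii). □

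### 3.3 The length estimate

We can now state the geometric result. It involves neither $k$ nor any upper bound on the curvature of $\Phi$.

**Theorem 1** *Let (2) hold on $D$ with $\alpha,\beta>0$, and let $\theta=\beta/\alpha$. Suppose that $t'$ and $t''$ are joined by a path in $\{\Phi\le\gamma\}$, and put $d=\|t'-t''\|$. Then for every $\delta>0$, they are joined in $\{\Phi\le\gamma+\delta\}$ by a path of length at most*
$$\ell=d\,\max\Big\{1,\frac{\beta d^2}{8\delta}\Big\}^{\theta/2}.$$

*Proof.* We may take $\gamma=0$. Let $\sigma$ be the given path, and let $u_i$ be as in Lemma 2. Choose $\nu_i\downarrow0$ so small that the corresponding constants satisfy $\alpha_0\le\alpha_1$ and $\beta_0\ge\beta_1$. Apply Lemma 5 with $u_*=u_i$ and $\nu=\nu_i$ to get $U$.

Let $g$ be a smooth convex function with $g'=0$ on $(-\infty,0]$ and $g'=1$ on $[\delta,\infty)$. Then $g\circ U+\frac\beta2\|\cdot\|^2$ is convex. Hence the time-$\tau$ map of the flow $\dot y=-\nabla(g\circ U)(y)$ has Lipschitz constant $\exp(\beta\tau)$. This map fixes $t'$ and $t''$.

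On the segment $[t',t'']$ we have $U\le\beta d^2/8$. Along the flow, $U$ never increases. By (4), $\frac d{d\tau}U\le-2\alpha U$ as long as $U\ge\delta$. At time
$$\tau=\frac1{2\alpha}\log\max\Big\{1,\frac{\beta d^2}{8\delta}\Big\},$$
the image of the segment is therefore a path $\sigma_i$ from $t'$ to $t''$ of length at most $\ell$, on which $\hat u_i\le U\le\delta$.

Parametrize these paths with constant speed. A subsequence converges uniformly to a path of length at most $\ell$. Let $y$ be a point of the limit path, with $y_i\in\sigma_i$ and $y_i\to y$. The minimizers $t_i$ defining $\hat u_i(y_i)$ satisfy $u_i(t_i)\le\delta$ and
$$\|t_i-y_i\|^2\le2\nu_i(\delta-\inf u_i)\to0 .$$
Lemma 2 (iii) now gives $\Phi(y)\le\delta$. □

## 4 An algorithm for finding a KKT point

We return to problem (1) under (A1) and (A2). The results of Section 3 apply to
$$W(t)=\min\{q(x)\mid x\in X,\ Bx=t\}.$$
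For this $W$, we have $\Phi(t)=\min\{f(x)\mid x\in X,\ Bx=t\}$.

The algorithm uses the following parameters, whose numerical constants have not been optimized:

$$
r=\frac R\chi,\qquad\bar r=5\sqrt{1+\theta}\;r,\qquad\delta=\frac{\Lambda r^2}{400},
$$
$$
l=\Big\lceil\log_2\frac{\Gamma^7}{\varepsilon^2}\Big\rceil,\qquad\eta=2^{-l}r,\qquad\varepsilon'=\Lambda\eta^2 .
$$

They satisfy $\eta\le r/128$, $\varepsilon'\le\delta$, $4\bar r\le R$ and $4\rho\bar r\le\alpha/4$.

### 4.1 The convex subproblems

For an iterate $x_j\in X$, write $t_j=Bx_j$ and $H_j=\nabla^2h(t_j)$. If $\lambda_1(H_j)<\alpha/2$, let $v_j$ be a unit eigenvector for $\lambda_1(H_j)$. Otherwise let $v_j=0$. In both cases $H_j+\Lambda v_jv_j^T\succeq\frac\alpha2I$, and so

$$
\nabla^2h(t)+\Lambda v_jv_j^T\succeq\tfrac\alpha4I\qquad(t\in D,\ \|t-t_j\|\le4\bar r).\tag{6}
$$

For $|a|\le r$, the following problem is therefore convex:

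$$
P_j(a):\qquad\begin{array}{ll}\text{minimize}&F_j(x,a)=f(x)+\Lambda\big(v_j^T(Bx-t_j)-a\big)^2,\\ \text{subject to}&x\in X,\quad\|Bx-t_j\|\le4\bar r .\end{array}
$$

To *solve* $P_j(a)$ means to find a feasible point $x_j(a)$ whose objective value $\phi_j(a)$ is within $\varepsilon'$ of the minimum.

**Lemma 6** *Each $P_j(a)$ is solved in $O(\sqrt s\,L)$ Newton steps.*

*Proof.* On $\{Ax=b\}$ we use the barrier
$$-\sum_{i=1}^s\log\big((x_0^i)^2-\|\bar x^i\|^2\big)-\log\big(16\bar r^2-\|Bx-t_j\|^2\big),$$
for which $\vartheta\le2s+1$ and $\|Bu\|\le4\bar r\|u\|_x$. In a direction $u\in\ker A$, the third derivative of the objective is at most $\rho\|Bu\|^3$ in absolute value. By (6), the second derivative is at least $\frac\alpha4\|Bu\|^2$. Thus (NN) applies with $c=16\rho\bar r/\alpha\le1$.

Put $\tau=2\bar r/R$. The feasible set contains $x_j+\tau(X-x_j)$. It therefore contains the ball of radius $\tau/(2\Gamma)$ about $x_j+\tau(x^\circ-x_j)$ in $\{Ax=b\}$. Its diameter, the variation of the objective and $1/\varepsilon'$ are all polynomially bounded in $\Gamma\chi/\varepsilon$. □

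### 4.2 The valley search algorithm

The algorithm first tries to reduce $f$ by $\delta$. If this fails, it looks a distance $r$ ahead along $\pm v_j$ and accepts any decrease, however small. The main loop ends when the current point lies between two trial positions that are no better.

**Algorithm SOCPVS**

**Step 0.** (Start) Find $x_0\in X$ that minimizes the convex function $f(x)+\frac\Lambda2\|B(x-x^\circ)\|^2$ over $X$ to within $\Lambda R^2/2$. Set $j=0$.

**Step 1.** (Return test) If an index $i<j$ marked as flat satisfies
$$\|t_j-t_i\|\le4\bar r,\qquad|v_i^T(t_j-t_i)|\le0.9r,$$
go to Step 4 with this $i$.

**Step 2.** (Large decrease) Compute $v_j$ and solve $P_j(0)$. If $\phi_j(0)\le f(x_j)-\delta$, set $x_{j+1}=x_j(0)$, increase $j$ by one and go to Step 1. Otherwise mark $j$ as *flat*.

**Step 3.** (Valley step) Solve $P_j(-r)$ and $P_j(r)$. Let $a_j\in\{-r,r\}$ give the smaller value. If $\phi_j(a_j)<f(x_j)$, set $x_{j+1}=x_j(a_j)$, increase $j$ by one and go to Step 1. Otherwise set $i=j$.

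**Step 4.** (Bisection) Set $a=v_i^T(t_j-t_i)$ and $a_\pm=\pm r$. Solve $P_i(a)$, and use $x_j$ as the solution if it has a lower objective value. Then repeat the following $l$ times.

- Solve $P_i$ at the midpoints of $[a_-,a]$ and $[a,a_+]$.
- Among the three inner points, let the new $a$ be one with the least $\phi_i$.
- Let the new $a_\pm$ be its neighbors among the five points.

At the end, set $x=x_i(a)$.

**Step 5.** (Multipliers) Minimize $\|r_0(x,y,z)\|^2$ over $y$ and $z$, subject to $z\succeq0$ and $e^Tz\le3\Gamma^3$, to within $\varepsilon^2/2$. Return $(x,y,z)$. □

We call iteration $j$ *complete* if it produces $x_{j+1}$. The values $f(x_j)$ decrease, and Step 0 ensures that

$$f(x_0)-\min_Xf\le\Lambda R^2=400\chi^2\delta.\tag{7}$$

### 4.3 The number of iterations

The next lemma says that a flat iterate lies in a valley with high sides.

**Lemma 7** *Let $j$ be flat, and let $t=t_j+d$ with $\|d\|\le4\bar r$. Then*
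$$\Phi(t)\ge f(x_j)-4\delta+\frac\alpha{16}\|d\|^2-\Lambda(v_j^Td)^2 .\tag{8}$$
*In particular, if $\Phi(t)\le f(x_j)$ and $|v_j^Td|\le1.1r$, then $\|d\|\le\bar r$. If iteration $j$ is complete, then $v_j\ne0$.*

*Proof.* By (6), the function $\Phi(t_j+d)+\Lambda(v_j^Td)^2$ is $\frac\alpha4$-strongly convex on $\|d\|\le4\bar r$. It is at most $f(x_j)$ at $d=0$. Since $j$ is flat and $\varepsilon'\le\delta$, it is everywhere at least $f(x_j)-2\delta$. Applying strong convexity at $d/2$ gives (8).

Under the additional conditions, (8) yields $\|d\|^2\le16\cdot1.22\,(1+\theta)r^2\le\bar r^2$.

If $v_j=0$, then $\phi_j(\pm r)\ge f(x_j)-2\delta+\Lambda r^2>f(x_j)$, so the iteration is not complete. □

A valley step may reduce $f$ by an arbitrarily small amount. The results of Section 3 nevertheless limit the number of such steps.

**Lemma 8** *Suppose that iterations $p,\dots,p+N$ are complete and that $f(x_p)-f(x_{p+N+1})<\delta$. Then $N\le8\chi^{1+\theta}+1$.*

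*Proof.* All indices in this proof range over $p,\dots,p+N$. Each of them is flat and has $v_j\neq0$.

(i) *Steps and separation.* Write $d_j=t_{j+1}-t_j$. From $\phi_j(a_j)<f(x_j)$ we get $\Lambda(v_j^Td_j-a_j)^2<\delta$. Together with Lemma 7, this gives
$$0.95r\le|v_j^Td_j|\le1.05r,\qquad\|d_j\|\le\bar r .\tag{9}$$

Project the identity $(H_i-\lambda_1(H_j)I)v_j=(H_i-H_j)v_j$ onto $v_i^\perp$. Since $\lambda_2(H_i)-\lambda_1(H_j)>\alpha/2$, the sine of the angle between $v_i$ and $v_j$ is at most $2\rho\|t_i-t_j\|/\alpha$. Hence $\min_\pm\|v_i\pm v_j\|\le3\rho\|t_i-t_j\|/\alpha$. If $\|t_i-t_j\|\le4\bar r$ and $\|d\|\le4\bar r$, it follows that
$$\big|\,|v_i^Td|-|v_j^Td|\,\big|\le48\rho\bar r^2/\alpha\le0.05r .\tag{10}$$

The return test failed at each of these iterations. Suppose that $i\ne m$, and that $t_i,t_m,t_j$ have mutual distances at most $4\bar r$. Then (10) gives
$$|v_j^T(t_m-t_i)|>0.85r .\tag{11}$$

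(ii) *The polygon crosses many discs.* Let $\sigma$ be the polygonal path through $t_p,\dots,t_{p+N}$. By (6), $\Phi(t)+\frac\Lambda2(v_j^T(t-t_j))^2$ is convex on $[t_j,t_{j+1}]$. With (9), this shows that
$$\Phi\le f(x_p)+\Lambda r^2/4\quad\text{on }\sigma .\tag{12}$$

For $p<j<p+N$, let $G_j$ be the disc with center $t_j$, normal $v_j$ and radius $\bar r$. By (8),
$$\Phi>f(x_p)+1.5\Lambda r^2\quad\text{on the rim of }G_j .\tag{13}$$

We claim that $\sigma$ crosses $G_j$ once. Put $\xi(t)=v_j^T(t-t_j)$. By (9) and (10), both $|\xi(t_{j-1})|$ and $|\xi(t_{j+1})|$ lie in $[0.9r,1.1r]$. By (11), $|\xi(t_{j+1})-\xi(t_{j-1})|>0.85r$. Hence the two values have opposite signs.

Now suppose that an edge $[t_m,t_{m+1}]$ with $j\notin\{m,m+1\}$ meets $G_j$. Its endpoints are within $2\bar r$ of $t_j$. By (11), $|\xi|>0.85r$ at both endpoints, necessarily with opposite signs. Thus $|v_j^Td_m|>1.7r$. But (9) and (10) give $|v_j^Td_m|\le1.1r$. This proves the claim.

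(iii) *A short path meets the same discs.* Apply Theorem 1 to (12), with level increment $\Lambda r^2$. It gives a path $\sigma'$ from $t_p$ to $t_{p+N}$ of length at most $R\chi^\theta$, on which
$$\Phi\le f(x_p)+1.25\Lambda r^2 .$$
If $\sigma'$ missed some $G_j$, then $\sigma$ and $\sigma'$ would form a closed curve crossing $G_j$ once. This is excluded by (13) and Lemma 3. So $\sigma'$ passes within $\bar r$ of each of the $N-1$ centers.

Cut $\sigma'$ into at most $R\chi^\theta/\bar r+1$ arcs of length at most $\bar r$. The centers within $\bar r$ of one arc have mutual distances at most $3\bar r$. Let $t_j$ be one of them. By (11), their coordinates along $v_j$ are more than $0.85r$ apart. There are therefore at most $1+3\bar r/(0.85r)\le4\bar r/r$ of them. We conclude that
$$N-1\le4(R\chi^\theta+\bar r)/r\le8\chi^{1+\theta}.\qquad\square$$

### 4.4 Global complexity

**Theorem 2** *Suppose that (A1) and (A2) hold, and let*
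$$M=\chi^2+\min\{\chi^{3+\theta},(3\chi)^k\}.$$
*Then Algorithm SOCPVS performs $O(M)$ complete iterations, whatever the value of $\varepsilon$. It returns an $\varepsilon$-KKT point after $O(M+L)$ convex subproblems and*
$$O\big(\sqrt s\,L\,(M+L)\big)$$
*Newton steps.*

*Proof.* (i) *Iterations.* Divide the complete iterations into consecutive blocks, closing a block as soon as its total decrease reaches $\delta$. By (7), there are at most $400\chi^2+1$ blocks. By Lemma 8, each has $O(\chi^{1+\theta})$ iterations. This gives the bound $O(\chi^{3+\theta})$.

For the other bound, (7) allows at most $400\chi^2$ complete iterations that are not flat. The return test keeps the flat points $t_j$ more than $0.9r$ apart. By comparison of volumes, there are at most $(3\chi)^k$ of them.

(ii) *Bisection.* On entering Step 4, we have $|a|\le0.9r$, the point $x_j$ is feasible for $P_i(a)$, and
$$F_i(x_j,a)=f(x_j)\le\min\{\phi_i(-r),\phi_i(r)\}.$$
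For $i=j$, the inequality is the failed test of Step 3. For $i<j$, it follows from $f(x_j)\le f(x_{i+1})\le\phi_i(a_i)$.

The bisection therefore maintains $\phi_i(a)\le\phi_i(a_\pm)$ and $\phi_i(a)\le f(x_i)$. Each new gap $|a_\pm-a|$ is half of an old one, so at the end both gaps lie in $[0.1\eta,1.9\eta]$.

Put $\xi=v_i^T(Bx-t_i)-a$ for the final $x$ and $a$. Since $x$ is feasible for $P_i(a_\pm)$,
$$F_i(x,a)\le\phi_i(a_\pm)\le F_i(x,a_\pm)+\varepsilon' .$$
This means that $\xi^2\le(\xi-(a_\pm-a))^2+\eta^2$. Taking the sign that agrees with $\xi$, we obtain $|\xi|\le6\eta$.

In particular, $|v_i^T(Bx-t_i)|\le1.1r$. Also $\Phi(Bx)\le f(x)\le f(x_i)$. Lemma 7 gives $\|Bx-t_i\|\le\bar r$, so the ball constraint is inactive.

(iii) *Accuracy.* Let $x'\in X$ and $\tau=\eta/R$. The point $x+\tau(x'-x)$ is feasible for $P_i(a)$, so its objective value is at least $F_i(x,a)-\varepsilon'$. The second derivative of $F_i(\cdot,a)$ along $x'-x$ is at most $4\Gamma^3+2\Lambda R^2$. Hence
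$$\nabla_xF_i(x,a)^T(x-x')\le\frac{\varepsilon'}\tau+\tau(2\Gamma^3+\Lambda R^2)=\tau(2\Gamma^3+2\Lambda R^2).$$
Since $\nabla f(x)=\nabla_xF_i(x,a)-2\Lambda\xi B^Tv_i$, it follows that
$$\operatorname{gap}(x)\le\tau(2\Gamma^3+14\Lambda R^2)\le16\Gamma^3\tau\le\frac{16\varepsilon^2}{\Gamma^4\chi}.$$
By Lemma 1, the minimum in Step 5 is at most $192\varepsilon^2/\chi\le\varepsilon^2/2$. The output is therefore an $\varepsilon$-KKT point.

(iv) *Cost.* Steps 2–4 solve $O(M+l)$ problems $P_j(a)$, where $l=O(L)$. Lemma 6 applies to each of them.

In Step 0, the second derivative of the objective in a direction $u$ is at least $\alpha\|Bu\|^2$. Moreover, $\|Bu\|\le R\|u\|_x$, because the unit ball of the local norm about $x$ lies in $X$. So (NN) applies with $c=\rho R/\alpha\le\chi$, and it gives $O(\chi^2\sqrt s\,L)$ steps.

In Step 5, $r_0$ is affine in $(y,z)$. Eliminating $y$ by least squares leaves a convex quadratic function of $z$. Starting from $z=\Gamma^3e/s$, (NN) gives $O(\sqrt s\,L)$ steps. Adding these bounds proves the theorem. □

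**Remarks** (i) Besides its subproblems, an iteration needs one extreme eigenpair of $H_j$ and a comparison with the earlier flat iterates.

(ii) The bound is polynomial in $s$, $\chi$ and $L$ if either $\theta$ or $k$ is fixed. The large eigenvalues of $\nabla^2h$, the function $q$ and the conditioning of the constraints enter only through $L$. □

## 5 Two negative eigenvalues

Fix a polynomial $h$ with rational coefficients and a compact box $\Omega\subset\mathbf R^k$ with nonempty interior. Consider all problems (1) that satisfy (A1) and $BX\subset\Omega$. If $\lambda_2(\nabla^2h)>0$ on $\Omega$, then $\theta$ and $\chi$ can be taken as constants. By Theorem 2, a constant multiple of $\sqrt s\,L^2$ Newton steps then suffices.

For the opposite sign we use the following result [3, Theorem 6.1(i)].

**(H)** The following task is CLS-hard. We are given a rational quadratic $F$ whose Hessian has exactly two negative eigenvalues, and a tolerance $\varepsilon_0>0$ in binary. We must find $\xi\in[0,1]^m$ such that $\partial_iF(\xi)\le\varepsilon_0$ whenever $\xi_i>0$, and $\partial_iF(\xi)\ge-\varepsilon_0$ whenever $\xi_i<1$.

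A rescaling transfers this result to our setting.

**Theorem 3** *Suppose that $\lambda_2(\nabla^2h)<0$ at some point of $\Omega$. Then finding an $\varepsilon$-KKT point in the above class, with rational data and $\varepsilon$ given in binary, is CLS-hard. This holds even if all $n_i=1$.*

*Proof.* Choose a rational $p\in\operatorname{int}\Omega$ at which $H=\nabla^2h(p)$ has two negative eigenvalues. Let $F$ be as in (H). Symmetric elimination gives a rational $2\times m$ matrix $C_0$ such that $\nabla^2F+C_0^TC_0\succeq0$. Fix a rational $k\times2$ matrix $V$ with $V^THV\preceq-I$, and put $C=VC_0$. Then
$$q_0(\xi)=F(\xi)-\tfrac12\xi^TC^THC\xi$$
is convex.

Take nonnegative variables $(\xi,\xi',\xi'')$ with the constraints $\xi_i+\xi_i'=1$ and $\xi''=1$. Let
$$f=\tau^2q_0(\xi)-\tau\nabla h(p)^TC\xi+h(\xi''p+\tau C\xi).$$
For small $\tau>0$, this problem belongs to the class. On the feasible set, $f$ is a function of $\xi$. By Taylor's formula, its gradient differs from $\tau^2\nabla F$ by at most $M_0\tau^3$, where $M_0$ has polynomial bit length.

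An $\varepsilon$-KKT point has gap at most $2\sqrt{2m+1}\,\varepsilon$. Its component $\xi$ therefore satisfies
$$\max_{\tilde\xi\in[0,1]^m}\nabla F(\xi)^T(\xi-\tilde\xi)\le g\equiv2\sqrt{2m+1}\,\varepsilon/\tau^2+M_0\tau\sqrt m .$$
Thus $\partial_iF\le\sqrt g$ if $\xi_i>\sqrt g$, and $\partial_iF\ge-\sqrt g$ if $\xi_i<1-\sqrt g$.

Move each coordinate that is within $\sqrt g$ of a bound to that bound. This changes $\nabla F$ by at most $\|\nabla^2F\|\sqrt{mg}$. Choosing first $\tau$ and then $\varepsilon$ sufficiently small, both of polynomial bit length, we obtain a solution of (H). □

## 6 Concluding Remarks

For problem (1) under (A1) and (A2), the number of Newton steps needed to find an $\varepsilon$-KKT point is polynomial in $\log(1/\varepsilon)$, with no dependence on the dimensions beyond the number of cones. For a fixed polynomial nonlinearity on a box, the sign of $\min\lambda_2(\nabla^2h)$ separates this behavior from CLS-hardness, provided that the minimum is not zero.

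Three cases remain unsettled here. First, the borderline $\min\lambda_2=0$ is covered by neither Theorem 2 nor Theorem 3. Second, the exponent of $\chi$ grows with $\theta$, and we do not know whether a bound polynomial in both $\chi$ and $k$ holds for all $\theta$. Third, our equality constraints are linear, whereas [14] allows nonlinear ones. A nonconvex feasible set can contain closed valleys, so Lemma 3 would need a replacement in that setting.
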